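# Nonlinear Advection on Metric Graphs

Claude

*Autonomous unpublished manuscript*

### Well-Posedness under Flow Reversal and Non-Uniqueness from Smooth Data

## Abstract

In many pipe networks, the transported substance changes the flow that carries it, for example through the viscosity. Message passing solvers for advection on metric graphs take the flow as an input. We ask whether the coupled problem has a solution operator that such solvers could approximate, and answer this for incompressible flow with perfect mixing at nodes.

Solutions exist globally on every finite graph. For data of bounded variation, they are unique and Lipschitz stable as long as the aggregation weights have finite variation in time. This holds under arbitrarily many flow reversals if no junction comes to rest, and hence on every network with positive demands. A node-based message passing scheme then converges with first order.

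Without such a condition, the model is not deterministic. For every junction of three pipes and every non-affine $C^2$ viscosity law, we construct $C^\infty$ pressures under which an initial state that is constant on each pipe has a continuum of solutions. Each of them is a limit of uniquely solvable problems, so the solution operator has no continuous extension.

## 1 Introduction

Transport in a pipe network is commonly described by an advection equation on each edge of a metric graph, coupled by mixing at the nodes. Strotherm et al. (2026) showed that this system can be written as message passing between nodes. Their operator MeGA-MP delays each signal by a transport time and aggregates the messages with flow-dependent weights. It allows flow reversals, after which fluid can return to the node it came from in a *self-loop*. Its guarantees take the flow field and the existence of a continuous solution as given, and the authors name nonlinear advection as a direction for future work.

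In applications, the nonlinearity comes from the hydraulics. The contents of a pipe determine its resistance, and the resistances determine the flow in the whole network. Transport times, weights and even the direction of each message thus depend on the unknown. Self-loops can be arbitrarily short, so the system cannot be solved one delay at a time. Before designing or training a solver, one needs to know whether the data determine a solution at all.

In this work, we show that the answer is governed by the variation of the aggregation weights. Flow reversals do no harm while every junction keeps a positive throughput. When a junction comes to rest, self-loops can build arbitrarily fine structure from smooth data, and the hydraulic feedback can turn this structure into non-uniqueness.

**Contributions.** We prove global existence on arbitrary graphs (Theorem 3.2), uniqueness and stability under finite variation of the weights (Theorem 3.3), and first-order convergence of a conservative, nonlinear variant of MeGA-MP (Theorem 3.5). Our main result is that uniqueness fails for $C^\infty$ data on every three-pipe junction, however small the viscosity contrast (Theorem 4.1). Consequently, no continuous surrogate model is uniformly accurate near these data (Corollary 4.2).

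**Related Work.** This work connects linear transport on networks, models of two-fluid networks, and non-uniqueness for transport equations. We discuss them in turn.

For constant velocities, linear transport on networks is covered by semigroup theory (Kramar & Sikolya, 2005). Our auxiliary results for prescribed flows use renormalization in the spirit of DiPerna & Lions (1989). Our variation estimate uses front tracking (Bressan, 2000) and a functional of the type introduced by Glimm (1965). The averaging step of our scheme is that of the time-driven Lagrangian method for water quality (Rossman & Boulos, 1996).

Networks with concentration-dependent resistance have been studied for blood (Carr & Lacoin, 2000) and for miscible liquids (Geddes et al., 2010; Karst et al., 2014; Storey et al., 2015), often with additional phase separation at nodes. These works find oscillations and multiple *equilibria*, whereas we study the initial value problem. For gas mixtures, Ulke et al. (2024) construct steady states on graphs with at most one cycle, and Baker et al. (2023) observe chaos numerically. The closest well-posedness result we know is that of Borsche et al. (2023), who treat a differently coupled ODE–PDE model of district heating by a fixed point argument. To our knowledge, neither a theory for general graphs with unrestricted reversals nor non-uniqueness from smooth data was available for the model considered here.

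Mixing to infinitely fine scales and then reversing the flow is the idea behind the counterexample of Depauw (2003), which needs a prescribed rough velocity field. It is also known that branching and merging channels can act like a baker's map (Lester et al., 2016). In our example, the linear problem is uniquely solvable for each flow, and the non-uniqueness is created by the feedback.

## 2 Background

Let $\mathcal G=(V,E)$ be a finite connected graph of maximal degree $\Delta$ in which each edge has two distinct ends. The nodes consist of *reservoirs* $V_{\rm b}\neq\emptyset$ and *junctions* $J$. We measure positions by volume, so that an edge is an interval $(0,l_e)$ and its velocity is its flow rate $q_e$.

For an end $v$ of $e$, let $q_{ev}$ be the flow *into* $v$. It equals $q_e$ at $z=l_e$ and $-q_e$ at $z=0$. With $x^\pm=\max\{\pm x,0\}$, the inflow, outflow and demand at $v$ are
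$$Q_v=\sum_{e\ni v}q_{ev}^+,\qquad O_v=\sum_{e\ni v}q_{ev}^-,\qquad d_v=Q_v-O_v .$$
A vector $q\in\mathbb R^E$ is *admissible* if $d_v\ge0$ for all $v\in J$. A *flow* is an admissible-valued function on $[0,T]$ that is continuous except for finitely many jumps in $(0,T)$, where it is right-continuous. We write $|q|=\sum_e|q_e|$. Likewise, $L^1$ norms $\|\cdot\|_1$ and total variations $\operatorname{TV}$ are summed over edges or nodes.

**Advection on Metric Graphs.** The edge dynamics $\partial_tc_e+q_e\partial_zc_e=0$ are solved along characteristics. Put $X_e(t)=\int_0^tq_e$. The particle with *label* $y\in\mathbb R$ has position $y+X_e(t)$. A *stay* is a maximal time interval during which this position lies in $(0,l_e)$.

Let initial values $c^{\rm in}_e$ and node signals $c_v$ be given. During a stay that contains $t=0$, the particle carries the value $c_e^{\rm in}(y)$. During any other stay, it carries $c_u(\sigma)$, where $\sigma$ is the time and $u$ the node of entry. This defines $c_e(t,z)$.

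At a time $t$ where $q_e$ is continuous and nonzero, exactly one stay ends. Its value is the *message* $\phi_e(t)$, and we set $\phi_e=0$ at all other times. This is the message function of Strotherm et al. (2026), covering both pass-throughs and self-loops.

**Definition 2.1 (Advection with a prescribed flow).** Let $q$ be a flow, and let $c^{\rm in}$ and $g=(g_v)_{v\in V_{\rm b}}$ be Borel functions with values in $[0,1]$. Borel signals $c_v:[0,T]\to[0,1]$ solve the advection problem if $c_v=g_v$ for $v\in V_{\rm b}$ and, for $v\in J$,
$$c_v=\sum_{e\ni v}w_{ev}\,\phi_e\quad\text{a.e. on }\{Q_v>0\},\qquad w_{ev}=\frac{q_{ev}^+}{Q_v}.\tag{1}$$

If $Q_v(t)=0$, we say that the junction $v$ *stagnates*. All its edges are then at rest, and we identify signals that differ only at such times. We write $c(t)=(c_e(t,\cdot))_{e\in E}$ for the state.

**Hydraulic Feedback.** Let the viscosity $\mu:[0,1]\to(0,\infty)$ be Lipschitz, and let $r_e>0$. The resistances
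$$R_e[c(t)]=r_e\int_0^{l_e}\mu(c_e(t,z))\,dz$$
range over a compact box $\mathcal R\subset(0,\infty)^E$. For an edge from $u$ to $v$, Poiseuille's law relates the flow to the pressures by
$$p_u-p_v=R_e\,q_e.\tag{2}$$
Given pressures $p_v(t)$ on $V_{\rm b}$ and demands $d_v(t)\ge0$ on $J$, this linear system has a unique solution $q=F(t,R)$. Our positive results use only the following property.

**Assumption 2.2 (Hydraulics).** The map $F:[0,T]\times\mathcal R\to\mathbb R^E$ is Lipschitz and has admissible values.

This holds for Lipschitz pressures and demands. It remains true if $R_eq_e$ is replaced by any $C^1$ law $H_e(R_e,q_e)$ with $\partial_qH_e\ge{\rm const}>0$, since the flow then minimizes a strongly convex function on an affine space.

**Definition 2.3 (Nonlinear advection).** A *solution* for the data $(F,c^{\rm in},g)$ is a flow $q$, together with a solution $c$ of the advection problem for $q$, such that $q(t)=F(t,R[c(t)])$ for all $t$.

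## 3 Method: Nonlinear Metric Graph Advection Message Passing

We first identify a condition under which the problem is well-posed (Section 3.1) and then discretize it (Section 3.2). Assumption 2.2 holds throughout. Auxiliary results are stated in Appendix A, and all proofs are in Appendix B.

We measure errors both in the state and in the concentration delivered to consumers:
$$\operatorname{dist}_t(c,\tilde c)=\|c(t)-\tilde c(t)\|_1+\sum_{v\in J}\int_0^t d_v\,|c_v-\tilde c_v|\,ds .$$
Here $d_v$ belongs to the flow of $c$.

### 3.1 Variation of the Weights

**Definition 3.1 (Variation of the weights).** For a flow $q$, let
$$\operatorname{Var}w=\sum_{v\in J}\sum_{e\ni v}\ \sup\sum_j|w_{ev}(t_{j+1})-w_{ev}(t_j)|,$$
where the supremum is over finite increasing sequences of times with $Q_v(t_j)>0$.

This quantity can be finite even if an edge reverses infinitely often, because a slow edge at a busy junction has a small weight.

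**Theoretical Guarantees.**

**Theorem 3.2 (Global existence).** *For all data, there is a solution on $[0,T]$.*

**Theorem 3.3 (Uniqueness and stability).** *Let $c^{\rm in}$ and $g$ have bounded variation, and let $(q,c)$ be a solution with $\operatorname{Var}w<\infty$. Then there is a constant $C$ such that every solution $(\tilde q,\tilde c)$ for any data $(\tilde F,\tilde c^{\rm in},\tilde g)$ satisfies*
$$\sup_{t\le T}\operatorname{dist}_t(c,\tilde c)\le C\big(\|F-\tilde F\|_\infty+\|c^{\rm in}-\tilde c^{\rm in}\|_1+\|g-\tilde g\|_1\big).$$
*In particular, $(q,c)$ is the only solution for its data.*

No regularity is required of the second solution.

**Corollary 3.4 (No stagnation).** *Let $c^{\rm in}$ and $g$ have bounded variation. If no junction stagnates on $[0,T']$ for some solution, then Theorem 3.3 applies on $[0,T']$. In particular, the problem is globally well-posed on every network with positive demands.*

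### 3.2 Final Algorithm

**Temporal Discretization.** Let $h=T/n$ satisfy $h\|F_e\|_\infty\le l_e$ for all $e$, and put $t_k=kh$. Let $\Pi$ replace a function by its mean on each step $[t_k,t_{k+1})$. On that step, we set
$$\hat q=F(t_k,R[\hat c(t_k)]),\qquad \hat c_v=\sum_{e\ni v}\hat w_{ev}\,\Pi\hat\phi_e\ \ (v\in J),\qquad \hat c_v=\Pi g_v\ \ (v\in V_{\rm b}).\tag{3}$$
Weights, messages and edge values are formed from $\hat q$, $(\hat c_v)_v$ and $c^{\rm in}$ as in Section 2.

The scheme is explicit, since no particle enters and leaves an edge within one step. It needs no grid on the edges: by Lemma A.1, $R_e$ changes during a step by $r_e|\hat q_e|\int(\mu(\hat c_u)-\mu(\hat\phi_e))\,dt$, where $u$ is the upstream node. Compared with MeGA-MP, the flow is updated and the messages are averaged instead of interpolated.

**Theoretical Guarantees.**

**Theorem 3.5 (Discretization error).** *Every sequence $h\to0$ has a subsequence along which $\hat c(t)\to c(t)$ in $L^1$ for all $t$, where $c$ is a solution. If $c^{\rm in}$ and $g$ have bounded variation and there is a solution $c$ without stagnation, then*
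$$\sup_{t\le T}\operatorname{dist}_t(c,\hat c)=O(h).$$

For positive demands, the mean absolute error at every junction is therefore $O(h)$, regardless of reversals.

## 4 Non-Uniqueness on a Junction of Three Pipes

**Domain.** We connect three reservoirs to one junction without demand and use Poiseuille's law (2). The junction stagnates exactly when the three reservoir pressures coincide. By Corollary 3.4, solutions with data of bounded variation are unique if this never happens.

**Theorem 4.1 (Non-uniqueness from smooth data).** *Let $\mu\in C^2([0,1])$ be positive and not affine, and let $l_i,r_i,T>0$ be arbitrary. There are pressures $p^*\in C^\infty([0,T];\mathbb R^3)$, a constant concentration $c_i^{\rm in}=g_i$ for each pipe, and $m_0>0$ with the following properties.*

1. *These data have solutions $c^{[m]}$, $0\le m\le m_0$, with $\|c^{[m]}(T)-c^{[m']}(T)\|_1\ge|m-m'|$.*
2. *For each $m$, there are smooth pressures converging to $p^*$ in $C^\infty$ whose solutions are unique, have $\operatorname{Var}w<\infty$, and converge to $c^{[m]}$ in $L^1$ at every time.*

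**Construction.** As long as only one pipe feeds the junction, its concentration profile is copied into the other two without mixing. Pumping the three pipes in turn triples the number of jumps in each cycle. The volume containing them decays geometrically, but keeps at least $2/5$ of its size per cycle. Infinitely many cycles thus fit into a finite time with smooth pressures.

We then split the resulting profile into two pipes and reverse the pressures. In one solution, the two copies merge in perfect alignment. A misalignment, however, creates mixed fluid. Because $\mu$ is not affine, this changes a resistance, which increases the misalignment. The gain at the $n$-th scale is at least of order $(3\cdot\frac25)^n$. Since it tends to infinity, a misalignment can grow from zero.

**Consequences.** Universal approximation theorems for neural operators assume a continuous target operator (Kovachki et al., 2023). By Corollary 3.4, such an operator exists for positive demands. It cannot be extended continuously to zero demand.

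**Corollary 4.2 (No continuous surrogate).** *Fix the concentrations of Theorem 4.1. Let $S$ map smooth pressures and a constant demand $d\ge0$ to a predicted final state in $L^1$, and let $S$ be continuous at $(p^*,0)$. Then every neighborhood of $(p^*,0)$ in $C^\infty\times[0,\infty)$ contains data with $d>0$ for which $S$ misses the unique solution by at least $m_0/3$.*

**Remark 4.3 (Entropy and compatibility).** Entropy conditions do not restore uniqueness. By Lemma A.1 and Jensen's inequality in (1), every solution satisfies all convex entropy inequalities.

The initial jump at the junction is not responsible either. Our initial state is reached from a uniform one by flushing pipe 3 into pipe 2, with a smooth flow and an inlet concentration that changes smoothly while the flow is nonzero. The resistances, and hence the required pressures, are then smooth.

## 5 Discussion & Conclusion

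Nonlinear advection on a metric graph is always solvable. It is well-posed, and can be computed by message passing, as long as no junction stagnates. The variation of the aggregation weights certifies uniqueness even beyond that point. Such a condition cannot be replaced by smoothness of the data.

**Limitations.** We assume incompressible, quasi-steady flow with perfect mixing and no diffusion. The pressures in Theorem 4.1 are specially constructed, and our value of $m_0$ is small. The counterexample does not cover affine viscosity laws.

**Future Work.** It remains open whether uniqueness can fail for affine laws or for analytic data, and whether vanishing diffusion selects a solution. Phase separation at nodes and compressible mixtures are further natural settings for the criterion of Theorem 3.3.

## A Details on Theoretical Guarantees

### A.1 Prescribed Flows

The first three lemmas hold for all flows.

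**Lemma A.1 (Balance).** *For arbitrary bounded Borel node signals and initial values,*
$$\int_0^{l_e}c_e(t,z)\,dz+\int_0^t|q_e|\,\phi_e\,ds=\int_0^{l_e}c_e^{\rm in}\,dz+\sum_{v\in e}\int_0^tq_{ev}^-\,c_v\,ds .$$

Particles only copy values, so the identity also holds for any bounded Borel function of $c$. It holds as well for $|c-\tilde c|$ if both are carried by the same flow. Applied to $\mu(c)$, it gives
$$|R_e[c(t)]-R_e[c(s)]|\le r_e(\max\mu)\,\|q_e\|_\infty|t-s|.\tag{4}$$

**Lemma A.2 (Linear problem).** *For every flow, the advection problem has a unique solution. Two solutions with the same flow satisfy*
$$\operatorname{dist}_t(c,\tilde c)\le\|c^{\rm in}-\tilde c^{\rm in}\|_1+\sum_{v\in V_{\rm b}}\int_0^tO_v|g_v-\tilde g_v|\,ds.$$

**Lemma A.3 (Continuity).** *Let flows $q^n$ converge uniformly to a flow $q$, and let the concentration data converge in $L^1$. Then $\|c^n(t)-c(t)\|_1\to0$ for every $t$, and $\int_0^TQ_v|c^n_v-c_v|\to0$ for $v\in J$.*

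### A.2 Flows with Weights of Finite Variation

In the next two lemmas, $c$ solves the advection problem for a flow $q$. We put $A=\Delta+1$ and assume that
$$B=\big(1+2|E|+(1+A)(\operatorname{TV}c^{\rm in}+\operatorname{TV}g)\big)\exp\Big(A\operatorname{Var}w+A\sum_e\int_0^T\frac{|q_e|}{l_e}\Big)$$
is finite.

**Lemma A.4 (Total variation).** *We have $\operatorname{TV}c(t)\le B$ for all $t$. The junction signals have representatives with $\sum_{v\in J}\operatorname{TV}c_v\le B$.*

The exponential dependence on $\operatorname{Var}w$ is necessary: $N$ cycles of the construction in Section 4 create $3^N$ jumps with $\operatorname{Var}w=O(N)$.

**Lemma A.5 (Lipschitz dependence on the flow).** *If $\tilde c$ solves the advection problem with the same concentration data and any flow $\tilde q$, then*
$$\operatorname{dist}_t(c,\tilde c)\le(B+6)\int_0^t|q-\tilde q|\,ds.$$

## B Proofs

### B.1 Proof of Lemma A.1

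Consider the set consisting of the times $0,t,T$ and all jumps and zeros of $q_e$. Call a label *regular* if its position is not $0$ or $l_e$ at any of these times. The area formula for the Lipschitz function $X_e$ states
$$\int_0^tf\,|q_e|\,ds=\int_{\mathbb R}\ \sum_{s\le t:\,X_e(s)=x}f(s)\,dx.$$
It shows that $X_e$ maps the above set of times to a null set, so almost every label is regular.

A regular particle meets $\{0,l_e\}$ only transversally, and hence finitely often. Each of its stays in $[0,t]$ begins at time $0$ or with an entry, and ends at time $t$ or with an exit. It carries the same value at both ends. We sum these equalities over the stays and integrate over the labels. The area formula turns the sums over entries and exits into the two time integrals of the claim. ∎

### B.2 Proof of Lemma A.2

*Step 1: Existence.* Let $\Lambda$ map junction signals to the right-hand side of (1), with value $0$ on $\{Q_v=0\}$. This map preserves values in $[0,1]$, is monotone, and commutes with pointwise limits. Hence $\Lambda^k0$ increases and $\Lambda^k1$ decreases to a solution.

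*Step 2: The estimate.* Summing Lemma A.1 for $|c-\tilde c|$ over all edges gives
$$\|c(t)-\tilde c(t)\|_1+\sum_{v\in V}\int_0^t\sum_{e\ni v}q_{ev}^+|\phi_e-\tilde\phi_e|=\|c^{\rm in}-\tilde c^{\rm in}\|_1+\sum_{v\in V}\int_0^tO_v|c_v-\tilde c_v|.\tag{5}$$
At a junction, the integrand on the left is at least $Q_v|c_v-\tilde c_v|$ by (1). Since $Q_v-O_v=d_v$, the estimate follows.

*Step 3: Uniqueness.* For equal data, $c(t)=\tilde c(t)$ for all $t$. Every stay contains a rational time, so almost every particle carries the same values in both solutions. By the area formula, $\phi_e=\tilde\phi_e$ a.e. on $\{q_e\ne0\}$. By (1), the node signals agree. ∎

### B.3 Proof of Lemma A.3

*Step 1: One edge.* Suppose that $[0,1]$-valued signals satisfy $\int q_{ev}^-|a_v^n-a_v|\to0$ at both ends of $e$. We claim that the edge values generated by $(q^n,a^n)$ converge in $L^1$ at each time, and that $\int|q_e||\phi_e^n-\phi_e|\to0$.

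By Lemma A.1, applied to $q^n$ and to $q$, small $L^1$ changes of the signals and initial values change these quantities by a small amount, uniformly for large $n$. We may therefore assume that signals and initial values are continuous and independent of $n$.

Almost every position at time $t$, and $|q_e|\,ds$-almost every exit time, belongs to a regular label. Trace this particle backward. It stays strictly inside the edge until it reaches time $0$ or crosses an end transversally. As $q^n\to q$ uniformly, the backward characteristic of $q^n$ from the same point does the same for large $n$, and its initial position or entry time converges. The claim follows by dominated convergence.

*Step 2: The graph.* The weights converge pointwise on $\{Q_v>0\}$, and $q_{ev}^-\le Q_v$ at junctions. By Step 1 and induction, $\Lambda_n^k0\to\Lambda^k0$ and $\Lambda_n^k1\to\Lambda^k1$ in $L^1(Q_v\,dt)$ for fixed $k$.

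The junction signals of $c^n$ lie between $\Lambda_n^k0$ and $\Lambda_n^k1$. By uniqueness, both $\Lambda^k0$ and $\Lambda^k1$ tend to the junction signals of $c$. Letting first $n\to\infty$ and then $k\to\infty$ proves convergence at the junctions. Step 1 then gives convergence of the states. ∎

### B.4 Proof of Lemma A.4

*Step 1: Fronts.* First let $q$, $c^{\rm in}$ and $g$ be step functions. Discontinuities, or *fronts*, move with the flow. While $q$ is constant, a front needs a fixed positive time to cross an edge and creates at most $\Delta$ fronts on arrival. Thus the solution is piecewise constant, with finitely many *events*: arrivals of fronts and jumps of $q$ or $g$.

On $\{Q_v=0\}$, we extend the weights at $v$ by their previous values, or by their first values if there are no previous ones. This does not increase their variation. If $Q_v\equiv0$ or $v\in V_{\rm b}$, we set $w_{ev}=0$. Let $c_e(t,v)$ be the limit of $c_e(t,\cdot)$ at the end $v$. Between events,
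$$c_v=\sum_{e\ni v}w_{ev}\,c_e(t,v)\quad(v\in J),\qquad c_e(t,v)=c_v\ \text{ if } q_{ev}<0,\tag{6}$$
where the first identity defines $c_v$ on $\{Q_v=0\}$.

*Step 2: A weighted functional.* Let $\rho_e(t,\cdot)$ be the affine function with value $1+Aw_{ev}(t)$ at each end $v$ of $e$. Define
$$\Psi(t)=1+\sum_{\text{fronts}}\rho_e(t,z)\,|\text{jump}|+\sum_{v\in V}\sum_{e\ni v}|c_v(t)-c_e(t,v)|+\sum_{v\in J}\operatorname{TV}_{[0,t]}c_v .$$
We call the terms of the double sum *end jumps*. Since $\rho_e\ge1$ and $|\partial_z\rho_e|\le A/l_e$, we have $\Psi'\le A\sum_e(|q_e|/l_e)\Psi$ between events. We process each event in the following order.

1. *Arrivals.* A front of size $s$ reaching $v$ through $e$ removes $(1+Aw_{ev})s$ from $\Psi$. It changes $c_e(t,v)$ by $s$ and $c_v$ by $w_{ev}s$. The end jumps grow by at most $s+\Delta w_{ev}s$, and the last sum by at most $w_{ev}s$. As $A=\Delta+1$, $\Psi$ does not increase.
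2. *New weights.* Let the weights jump by $\omega$ in total. Each $\rho_e$ grows by at most $A\omega$. The signals change by at most $\omega$ in total, which adds at most $A\omega$ to the last two sums. So $\Psi$ grows at most by the factor $1+A\omega$.
3. *New boundary values.* A jump of $g$ of size $s$ adds at most $\Delta s$.
4. *Departures.* At each end with $q_{ev}<0$, the end jump becomes a front. There $w_{ev}=0$ and $\rho_e=1$, so $\Psi$ is unchanged. This includes all fronts created by a reversal.

Initially, $\Psi\le1+2|E|+(1+A)\operatorname{TV}c^{\rm in}$. Hence $\Psi\le B$.

*Step 3: General data.* Sample $q$ on finer and finer partitions containing its jumps. The resulting step flows converge uniformly, and their weights have no larger variation. Approximate $c^{\rm in}$ and $g$ in $L^1$ by step functions of no larger variation. The claim follows from Lemma A.3, Helly's selection theorem and lower semicontinuity of the variation. ∎

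### B.5 Proof of Lemma A.5

First let both flows and the data be step functions. We ignore the finitely many times at which events occur or fronts cross. Abbreviate $b_e=c_e(t,v)$ and $\tilde b_e=\tilde c_e(t,v)$ at a node $v$.

*Step 1: Edges.* The derivative of $\int|c_e-\tilde c_e|\,dz$ is a sum over fronts. It would telescope if all fronts moved with speed $\tilde q_e$. Correcting the speed of the fronts of $c_e$ gives
$$\frac{d}{dt}\|c-\tilde c\|_1\le\sum_e|q_e-\tilde q_e|\operatorname{TV}c_e+\sum_{v\in V}N_v,\qquad N_v=\sum_{e\ni v}(\tilde q_{ev}^--\tilde q_{ev}^+)|b_e-\tilde b_e|.$$

*Step 2: Nodes.* Let $\eta_v=\sum_{e\ni v}|q_e-\tilde q_e|$. By (6), $\tilde q_{ev}^->0$ implies $\tilde b_e=\tilde c_v$. Also, $b_e\ne c_v$ implies $q_{ev}\ge0$, and hence $\tilde q_{ev}^-\le|q_e-\tilde q_e|$. Therefore
$$\sum_e\tilde q_{ev}^-|b_e-\tilde b_e|\le\tilde O_v|c_v-\tilde c_v|+\eta_v .$$
At reservoirs, this gives $N_v\le\eta_v$. At junctions, $\sum_eq_{ev}^+(b_e-c_v)=0$, so
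$$\tilde Q_v(\tilde c_v-c_v)=\sum_e\tilde q_{ev}^+(\tilde b_e-b_e)+\sum_e(\tilde q_{ev}^+-q_{ev}^+)(b_e-c_v).$$
The last sum has modulus at most $\eta_v$. Hence $N_v+\tilde d_v|c_v-\tilde c_v|\le2\eta_v$.

*Step 3: Conclusion.* By $\sum_v\eta_v=2|q-\tilde q|$ and Lemma A.4,
$$\|c(t)-\tilde c(t)\|_1+\sum_{v\in J}\int_0^t\min\{d_v,\tilde d_v\}\,|c_v-\tilde c_v|\le(B+4)\int_0^t|q-\tilde q|.$$
This passes to general flows and data by the approximation in Section B.4 and Lemma A.3. Replacing the minimum by $d_v$ costs at most $2\int_0^t|q-\tilde q|$. ∎

### B.6 Proof of Theorem 3.3 and Corollary 3.4

We first change the flow, using Lemma A.5, and then the concentration data, using Lemma A.2. This gives
$$\operatorname{dist}_t(c,\tilde c)\le C\Big(\|c^{\rm in}-\tilde c^{\rm in}\|_1+\|g-\tilde g\|_1+\int_0^t|q-\tilde q|\Big).$$
Here the differences $|d_v-\tilde d_v|$ and $|O_v-\tilde O_v|$ are absorbed in the last term, so $C$ does not depend on the second solution. Since $F$ and $\mu$ are Lipschitz,
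$$|q(t)-\tilde q(t)|\le\|F-\tilde F\|_\infty+C\|c(t)-\tilde c(t)\|_1 .$$
Gronwall's inequality proves the estimate. For equal data, the states agree, hence so do the flows and, by Lemma A.2, the node signals.

For the corollary, (4) shows that the flow of any solution is Lipschitz. Without stagnation, each $Q_v$ has a positive minimum on $[0,T']$. The weights are then Lipschitz, and $\operatorname{Var}w<\infty$. Positive demands exclude stagnation because $Q_v\ge d_v$, and existence is Theorem 3.2. ∎

### B.7 Proof of Theorems 3.2 and 3.5

Let $\bar c$ solve the advection problem for the flow $\hat q$ and the data $c^{\rm in},g$.

*Step 1: The averaging error.* Identity (5) does not use (1), so it applies to $\bar c$ and $\hat c$. On its right-hand side, we estimate $|\bar c_v-\hat c_v|\le|\Pi\bar c_v-\hat c_v|+|\bar c_v-\Pi\bar c_v|$. The first term vanishes at reservoirs. At junctions, (1) and (3) give on each step
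$$\int\hat Q_v|\Pi\bar c_v-\hat c_v|\le\int\sum_e\hat q_{ev}^+|\bar\phi_e-\hat\phi_e| .$$
An incomplete last step contributes $O(h)$. Thus
$$\sup_t\operatorname{dist}_t(\bar c,\hat c)\le Ch+\zeta_h,\qquad\zeta_h=\sum_{v\in J}\|(1-\Pi)(\hat Q_v\bar c_v)\|_1+C\|(1-\Pi)g\|_1.\tag{7}$$

*Step 2: Convergence and existence.* By (4) and the Arzelà–Ascoli theorem, $R[\hat c(\cdot)]$ converges uniformly along a subsequence to some $R(\cdot)$. Then $\hat q\to q:=F(\cdot,R(\cdot))$ uniformly. Let $c$ solve the advection problem for $q$.

By Lemma A.3, $\bar c(t)\to c(t)$ and $\hat Q_v\bar c_v\to Q_vc_v$ in $L^1$. The operators $\Pi$ are $L^1$ contractions that converge strongly to the identity, so $\zeta_h\to0$. Hence $\hat c(t)\to c(t)$ and $R(t)=R[c(t)]$. So $(q,c)$ is a solution, which also proves Theorem 3.2.

*Step 3: The rate.* Without stagnation, the solution is unique by Corollary 3.4. Hence $\hat q\to q$ uniformly along the whole sequence, and $\hat Q_v$ is bounded away from zero for small $h$.

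By (4), $\hat q$ changes by $O(h)$ per step, so $\operatorname{Var}\hat w=O(1)$. Lemma A.4 gives $\operatorname{TV}\bar c_v=O(1)$. Since $\hat Q_v$ is constant on each step, $\zeta_h=O(h)$.

Put $\epsilon(t)=\sup_{s\le t}\|c(s)-\hat c(s)\|_1$. Then $|q(t)-\hat q(t)|\le C(h+\epsilon(t))$. Lemma A.5 and (7) yield $\epsilon(t)\le Ch+C\int_0^t\epsilon$. By Gronwall's inequality, $\epsilon$ and $|q-\hat q|$ are $O(h)$. The same two estimates now bound $\operatorname{dist}_t(c,\hat c)$ by $O(h)$. ∎

### B.8 Proof of Theorem 4.1

There is a closed interval on which $\mu''$ does not vanish. Advection commutes with affine changes of the concentration, and by Lemma A.2, data in this interval have solutions in this interval. We may therefore assume $\mu''\ne0$ on $[0,1]$, which only rescales $m_0$. By rescaling time and pressure, we may also assume $T=5$.

Number the pipes so that $r_1l_1\le r_2l_2$. Fill pipes and reservoirs 1 and 2 with concentration $0$, and pipe and reservoir 3 with concentration $1$. Initially, $R_1\le R_2$. We measure positions from the junction.

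*Step 1: Strokes.* A *stroke* of type $\pi\in\mathbb R^3$ and amplitude $s$ applies the pressures $\beta(t)\pi$, where $\beta\ge0$ is a smooth bump with integral $s$. The flow is linear in the pressures. Hence the substitution $\tau=\int\beta$ turns a solution for the constant pressures $\pi$ into a solution for the stroke.

Put $\vartheta=\frac12\min_{\mathcal R}R_3/R_1$. We use the unit vectors $\mathbf e_1,\mathbf e_2,\mathbf e_3$ and the types $\pm(1,0,-\vartheta')$ with $|\vartheta'-\vartheta|\le\vartheta/2$. The junction pressure is the mean of the $p_i$ with weights $1/R_i$. Therefore:

- for type $\mathbf e_i$, only pipe $i$ feeds the junction;
- for type $(1,0,-\vartheta')$, only pipe 1 does;
- for type $-(1,0,-\vartheta')$, pipes 2 and 3 do.

In the time $\tau$, all three flows have moduli in a fixed interval $[u_-,u_+]\subset(0,\infty)$, and the weights are Lipschitz. Every finite sequence of strokes thus has a solution with $\operatorname{Var}w<\infty$. It is unique by Theorem 3.3.

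Put $\kappa=u_-/u_+$. If only one pipe feeds the junction, each other pipe receives a *copy* of the discharged profile. This is its image under an orientation-reversing map with slope of modulus in $[\kappa,1]$. In particular, profiles stay $\{0,1\}$-valued. A prescribed volume $a$ can be discharged with an amplitude of at most $a/u_-$.

A jump at $z$ has *clearance* $\ell$ in a segment if $(z-\ell,z)$ and $(z,z+\ell)$ lie in the segment and the profile is constant on each of them. Its copy has clearance $\kappa\ell$.

*Step 2: The cascade.* Let $a_0>0$ be small. During $[0,1]$, a stroke of type $\mathbf e_3$ puts a volume $a_0/2$ of concentration 1 into pipe 1. The segment $W_0=(0,a_0)$ of pipe 1 then has one jump, of clearance $a_0/2$.

Given a segment $W_n=(0,a_n)$ of pipe 1, cycle $n$ consists of three strokes, of types $\mathbf e_1,\mathbf e_2,\mathbf e_3$:

1. Pipe 1 discharges $W_n$.
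2. Pipe 2 discharges exactly what it received in the first stroke.
3. Pipe 3 discharges exactly what it received in the first two strokes, namely two copies of $W_n$.

Let $W_{n+1}$ be everything that pipe 1 receives. It consists of three copies of $W_n$, each made by at most three copying operations. Let the *layer* $L_n$ be what pipe 2 receives in the third stroke. It consists of two such copies, and later cycles do not remove it. By induction, $L_n$ contains at least $3^n$ jumps of clearance $\kappa^{3n+3}a_0/2$.

Conservation of volume gives $a_{n+1}=a_n-|L_n|$. The third stroke discharges a volume in $[\kappa a_n,a_n]$, of which pipe 2 receives the share $R_1/(R_1+R_2)\ge\kappa$ at each instant. Hence
$$|L_n|\ge\kappa^2a_n,\qquad a_n\le(1-\kappa^2)^na_0.\tag{8}$$

All strokes, including the three in Step 3, therefore move a total volume of at most $C_*a_0$ through the junction, where $C_*$ depends only on $\kappa$. Farther than $C_*a_0$ from the junction, each pipe keeps its original concentration. So the resistances change by $O(a_0)$. We fix $a_0$ so small that $2C_*a_0<\min_il_i$ and $R_1/(R_1+R_2)\le3/5$ throughout. Then
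$$a_n\ge(2/5)^na_0.\tag{9}$$

*Step 3: The pressures.* We place the cycles consecutively in $[1,2]$, giving cycle $n$ the time $1/((n+1)(n+2))$. With rescaled copies of one bump and by (8), the pressures of cycle $n$ have $C^k$ norm at most $C_k(n+2)^{2k+2}(1-\kappa^2)^n$. These bounds are summable for every $k$.

For $N\in\mathbb N\cup\{\infty\}$ and $0\le\varepsilon\le\vartheta/2$, let $p^{N,\varepsilon}$ consist of the initial stroke, the cycles $n\le N$, and three further strokes:

- a *transfer* on $[2,3]$, of type $\mathbf e_2$ and amplitude $a_0/u_-$;
- a *split* on $[3,4]$, of type $(1,0,-\vartheta)$ and amplitude $a_0/(\kappa u_-)$;
- a *return* on $[4,5]$, of type $-(1,0,-\vartheta-\varsigma\varepsilon)$ and the same amplitude as the split, where $\varsigma=-\operatorname{sgn}\mu''$.

Then $p^*:=p^{\infty,0}$ is smooth, and $p^{N,\varepsilon}\to p^*$ in $C^\infty$ as $N\to\infty$ and $\varepsilon\to0$. From now on $N$ is finite. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$, $N$ or $\varepsilon$.

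The transfer discharges all layers, since their total volume is less than $a_0$. The split discharges everything that pipe 1 received in the transfer. Let $f_2,f_3$ be the profiles in pipes 2 and 3 after the split.

The order of the layers has been reversed twice. Thus $f_2$ contains copies of the $L_n$ on adjacent intervals $I_n=(b_{n+1},b_n)$, with
$$0\le b_{N+1}<\dots<b_0\le x^*,$$
where $x^*$ is the volume that pipe 2 received in the split. By (8) and (9),
$$|I_n|\gtrsim(2/5)^n,\quad\text{and } f_2\text{ has }3^n\text{ jumps in }I_n\text{ of clearance }\ell_n:=\kappa^{3n+5}a_0/2.\tag{10}$$

*Step 4: The return stroke.* Let $x$ and $y$ be the volumes withdrawn from pipes 2 and 3, and put $\vartheta'=\vartheta+\varsigma\varepsilon$. Solving (2) gives
$$\frac{dy}{dx}=G(R,\vartheta'):=\frac{(1+\vartheta')R_2+\vartheta'R_1}{R_3-\vartheta'R_1}.$$
On its convex compact domain, $G$ is smooth, and $G$, $\partial G/\partial R_1$ and $\partial G/\partial\vartheta'$ are positive. Fix $\Gamma\ge1$ with $1/\Gamma\le G\le\Gamma$.

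The junction concentration is $(f_2(x)+Gf_3(y))/(1+G)$. Define $D$ by $D(0)=0$ and
$$\frac{dD}{dx}=\Big|\mu(f_2(x))+G\mu(f_3(y))-(1+G)\,\mu\Big(\frac{f_2(x)+Gf_3(y)}{1+G}\Big)\Big|.$$
The profiles are $\{0,1\}$-valued and $\mu''\neq0$, so
$$D(x)\asymp\big|\{\xi<x:\ f_2(\xi)\ne f_3(y(\xi))\}\big|.\tag{11}$$
The expression inside the modulus has the sign of $\mu''$. Hence, if $R^*$ denotes the resistances at the start of the stroke,
$$\begin{aligned}R_1&=R_1^*+r_1\Big(\int_0^x(\mu(f_2)-\mu(g_1))+\int_0^y(\mu(f_3)-\mu(g_1))+\varsigma D\Big),\\ R_2&=R_2^*-r_2\int_0^x(\mu(f_2)-\mu(g_2)),\\ R_3&=R_3^*-r_3\int_0^y(\mu(f_3)-\mu(g_3)).\end{aligned}\tag{12}$$
These expressions are Lipschitz in $(x,y,D)$, uniformly in $N$.

For $\varepsilon=0$, the time reversal of the split is a solution, because the two merging streams carry the same value. By uniqueness, it is the solution. We write $y_0(x)$, $0\le x\le x^*$, for its trajectory. It satisfies $f_3(y_0(x))=f_2(x)$ and $D=0$.

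For general $\varepsilon$, put $\delta=\varsigma(y-y_0)$ and $Z=D+\varepsilon$. The function $Z$ is nondecreasing. Compare the two solutions at the same value of $x$. By (12), their resistances differ by
$$\big(\varsigma r_1D+O(|\delta|),\ 0,\ O(|\delta|)\big).$$
The mean value theorem for $G$ therefore gives $\delta'=\alpha\delta+\gamma$, where $|\alpha|\lesssim1$ and $\gamma\asymp Z$. Since $\delta(0)=0$,
$$\delta(x)\asymp\int_0^xZ(\xi)\,d\xi\qquad\text{for }x\le\min\{x_{\rm end},x^*\}.\tag{13}$$
The subscript "end" refers to the end of the stroke.

We also compare the two solutions at the same time $\tau$. The flows are Lipschitz in $(R,\vartheta')$, so (12) and Gronwall's inequality give
$$|x_{\rm end}-x^*|\le C_1Z_{\rm end}.\tag{14}$$

*Step 5: Amplification.* Put $Z_n=Z(b_n)$. We claim that there is $c_1>0$, independent of $n,N,\varepsilon$, such that
$$Z_n\ge c_1\min\big\{\kappa^{3n},\,(6/5)^nZ_{n+2}\big\}\qquad\text{if }n\le N-2\text{ and }b_n\le x_{\rm end}.\tag{15}$$

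If $\delta>\ell_n/\Gamma$ somewhere on $I_n$, then (13) gives $Z_n\gtrsim\kappa^{3n}$, as claimed. Otherwise $\lambda\le\delta\le\ell_n/\Gamma$ on $I_n$, where by (13) and (10)
$$\lambda:=\inf_{I_n}\delta\gtrsim|I_{n+1}|\,Z_{n+2}\gtrsim(2/5)^nZ_{n+2}.$$

Let $z$ be one of the $3^n$ jumps in (10), and suppose $\varsigma=1$. For $x\in(z-\lambda/\Gamma,z)$,
$$y_0(z)<y_0(x)+\delta(x)=y(x)<y_0(z)+\ell_n/\Gamma\le y_0(z+\ell_n).$$
So $f_3(y(x))$ is the value of $f_2$ to the right of $z$, while $f_2(x)$ is the value to the left. For $\varsigma=-1$, the same mismatch occurs on $(z,z+\lambda/\Gamma)$. Since $\lambda/\Gamma\le\ell_n$, these intervals are disjoint for different jumps. By (11), $Z_n\gtrsim3^n\lambda$, which proves (15).

*Step 6: A vanishing perturbation has a fixed effect.* Let $\theta_n=(6/5)^{-n^2/5}$, so that $\theta_n/\theta_{n+2}=(6/5)^{(4n+4)/5}$. Choose an even $n_0\ge2$, independent of $N$, such that $C_1\theta_{n_0}\le|I_0|$ and
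$$c_1\kappa^{3n}\ge\theta_n,\qquad c_1(6/5)^n\theta_{n+2}\ge\theta_n\qquad\text{for all }n\ge n_0 .$$

Let $N>n_0$ be even and so large that $\theta_N\le\frac12\min\{\vartheta,\theta_{n_0}\}$. Take $\varepsilon=\theta_N$, and suppose that $Z_{\rm end}<\theta_{n_0}$. Then (14) gives $x_{\rm end}\ge b_1\ge b_{n_0}$. Starting from $Z_N\ge\varepsilon=\theta_N$, inequality (15) yields $Z_n\ge\theta_n$ for $n=N-2,N-4,\dots,n_0$. This contradicts $Z_{n_0}\le Z_{\rm end}<\theta_{n_0}$. Hence
$$D_{\rm end}\ge\theta_{n_0}-\theta_N\ge\theta_{n_0}/2.$$

*Step 7: The continuum.* Define
$$M(c)=\int_0^{l_1}c_1(T,z)\big(1-c_1(T,z)\big)\,dz,$$
where $c_1$ now denotes the concentration in pipe 1. This functional is 1-Lipschitz in the $L^1$ norm of the final state. Only mismatches in the return stroke create values other than $0$ and $1$, and they contribute $G/(1+G)$ per unit of $x$. By (11), $M\asymp D_{\rm end}$.

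So there is $m_0>0$ such that, for all large even $N$, we have $M=0$ at $\varepsilon=0$ and $M\ge m_0$ at $\varepsilon=\theta_N$. By Theorem 3.3, $M$ is continuous in $\varepsilon$. For each $m\in[0,m_0]$, we can thus choose $\varepsilon_N\in[0,\theta_N]$ such that the solution $(q^N,c^N)$ for $p^{N,\varepsilon_N}$ has $M(c^N)=m$.

The pressures converge to $p^*$ in $C^\infty$. By (4), a subsequence of $R[c^N(\cdot)]$ converges uniformly to some $R(\cdot)$. The flows then converge uniformly to the flow $q$ that (2) assigns to $p^*$ and $R$. By Lemma A.3, $c^N(t)$ converges for every $t$ to the solution $c^{[m]}(t)$ of the advection problem for $q$. In particular, $R(t)=R[c^{[m]}(t)]$.

Hence $c^{[m]}$ is a solution for $p^*$ with $M(c^{[m]})=m$. This proves the second claim, and the first follows because $M$ is 1-Lipschitz. ∎

### B.9 Proof of Corollary 4.2

Take the sequences of Theorem 4.1 for $m=0$ and $m=m_0$. Their solutions have $\operatorname{Var}w<\infty$. By Theorem 3.3, we can add positive constant demands that tend to zero so fast that the limits of the final states are unchanged. The new problems are uniquely solvable by Corollary 3.4.

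Along both sequences, the predictions converge to $S(p^*,0)$. The true final states converge to two limits at distance at least $m_0$. Along one of the sequences, the error therefore tends to a limit of at least $m_0/2$. ∎
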